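# Pluralistic Curation Turns $T$ into $\log T$: The Exact Finite-Sample Rate of Collapse in Generative Retraining

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative model refitted to $n$ of its own samples collapses within order $n$ generations. Curation by several rewards has been proposed as a remedy, but its guarantees assume infinitely many samples per generation, and in that limit an uncurated model does not collapse either. We analyze the finite-sample loop, with no real data, for an arbitrary output space and any $M$ bounded rewards. The model approaches the Nash bargaining solution and stays near it for exponentially many generations. When $\log T$ is a small multiple of $n$, the worst-case loss of Nash welfare at generation $T$ is $(1+o(1))(M-1)\log T/(2n)$, with matching upper and lower bounds. Logarithmic growth of the sample size is necessary and sufficient to avoid collapse forever, where uncurated training needs superlinear growth. This protects welfare but not variety: at most $M$ distinct outputs survive.

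## 1. Introduction

Model collapse is driven by sampling error. Each generation is fitted to a finite sample from the previous one, and whatever that sample misses is lost (Shumailov et al., 2024). With $n$ samples per round, discrete and Gaussian models degenerate after order $n$ rounds (Seddik et al., 2024; Suresh et al., 2024). Avoiding this by sampling alone takes a sample size that grows superlinearly in time (Xu et al., 2025).

In practice, synthetic data are curated before they are reused. Ferbach et al. (2024) showed that curation by one reward concentrates the model on the maximizers of that reward. Falahati et al. (2026) showed that curation by several rewards can keep mass on several regions, with a Nash bargaining interpretation when the regions are well separated. Their theorems replace the training set by its exact distribution, which removes the sampling error behind collapse. They also assume that the update contracts everything outside the chosen regions at all times. The central question therefore remains: can pluralistic curation protect a model trained on finitely many of its own samples, and for how long?

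We answer it with an exact rate. For comparison, $T$ rounds of uncurated resampling on $M$ categories produce a Kullback–Leibler (KL) error of about $(M-1)T/(2n)$ when $n$ is large. Under curation by $M$ rewards, the worst-case loss of Nash welfare is
$$\frac{(M-1)\log T}{2n}\,(1+o(1)),$$
where first $n\to\infty$ with $\log T/n$ fixed, and then $\log T/n\to0$. The formula involves neither the size of the output space nor the scale of the rewards. Appendix A reviews earlier work and the ideas we borrow.

**Relevance to AI Alignment.** In a closed training loop, a group of users whose preferred outputs disappear cannot recover them by expressing preferences later. Our results give the number of preference judgments per round that keeps every group served. They also show that high welfare for every group is compatible with the loss of nearly all variety.

Our contributions are the following.

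**(1) Stability for exponentially many rounds.** A nearly optimal model stays nearly optimal for $T$ rounds if $n$ is at least a constant times $\log T$. The constant depends only on the accuracy and the smallest preference weight (Theorem 1).

**(2) The exact rate of collapse.** We prove the law above and show that its constant is attained (Theorems 3 and 4). Sample sizes growing like $\log t$ protect the model forever, and a sufficiently small multiple of $\log t$ leads to collapse almost surely (Theorem 3 and Proposition 6).

**(3) What still collapses.** Long before welfare degrades, the model retains at most $M$ distinct outputs (Theorem 2).

## 2. Finite-Sample Retraining with Pluralistic Preferences

We use the loop of Falahati et al. (2026), with the expected log-likelihood replaced by the log-likelihood of the curated sample.

### 2.1 Retraining Dynamics

**Setup.** Fix weights $q_1,\dots,q_M>0$ with sum one, and let $q_*=\min_i q_i$. An *instance* consists of a standard Borel space $\mathcal X$, an initial distribution $p_0$, and bounded measurable rewards $r_1,\dots,r_M$. We write $p(f)=\int f\,dp$, $u_i=e^{r_i}$, and $Z_i(p)=p(u_i)$.

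**Sampling and selection.** A curated sample in round $t$ is produced as follows. Draw $K_t$ independent candidates from $p_t$ and an index $i$ with probability $q_i$. Then select one candidate with probability proportional to $u_i$, which is the Bradley–Terry rule. The selected sample has law $H_{p_t}p_t$, where
$$H_p(x)=\sum_i q_i\,\mathbb E_{X_2,\dots,X_K\sim p}\left[\frac{K u_i(x)}{u_i(x)+\sum_{j=2}^K u_i(X_j)}\right].$$
As $K\to\infty$, this weight tends to
$$W_p(x)=\sum_i q_i\frac{u_i(x)}{Z_i(p)} .$$

**Retraining (finite-sample MLE update).** Round $t$ produces $n_t$ independent curated samples. The next model $p_{t+1}$ is their unconstrained maximum likelihood estimate, that is, their empirical distribution. Its support can only shrink over time.

**Assumption 1 (Pool size).** $K_t\ge\sqrt{n_t}$. We allow $K_t=\infty$, meaning $H_p=W_p$.

No separation or outside-domination condition is imposed.

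**Definition 1 (Nash welfare and Nash gap).**
$$\Phi(p)=\sum_i q_i\log Z_i(p),\qquad G(p)=\sup_{\nu\ll p_0}\Phi(\nu)-\Phi(p),\qquad G_t=G(p_t).$$

Maximizing $\Phi$ gives the weighted Nash bargaining solution for utilities $Z_i$ and disagreement point zero. The benchmark ranges over all reweightings of $p_0$. We call $\mathcal N=\{p:G(p)\le q_*/6\}$ the *near-optimal region*.

Throughout, $C$ and $c$ are positive constants that depend only on $q_*$ and may change between occurrences. Both $C$ and $1/c$ are at most a fixed power of $2/q_*$. Note that $M\le1/q_*$.

## 3. Theoretical Results

The difficulty is that every lost output is lost permanently. There may be $n$ outputs to lose, and the fixed points of curation can realize a continuum of welfare values. Many small losses could therefore add up to a large one.

We rule this out in stages. (i) Curation brings the model near the optimum. (ii) Sampling then keeps returning it to states in which every surviving output is selectively neutral. (iii) Along such states, welfare can drop appreciably only $O(M)$ times. (iv) This leaves time for the support to shrink to $M$ outputs, after which each extinction costs at most about $\log T/(2n)$. All proofs are in Appendix B.

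### 3.1 Curation as Nash Ascent

The map $p\mapsto W_pp$ is the EM iteration for $\Phi$. The classical analysis of that iteration handles the first rounds.

**Lemma 1 (Reaching the optimum).** *For every instance and $\varepsilon>0$ there is $t_0\ge1$ such that $\mathbb P(G_{t_0}\le\varepsilon)\to1$ as $\min_{t<t_0}n_t\to\infty$.*

### 3.2 Sampling Removes Non-Neutral Outputs

**Definition 2 (Settled states).** A finitely supported $p\in\mathcal N$ is *$\zeta$-settled* if $|W_p-1|\le\zeta$ on its whole support.

A disfavored output dies quickly. A favored output either dies or multiplies until it changes the utilities. The next lemma turns this into a bound on the welfare lost while the process is unsettled.

**Lemma 2 (Settling).** *Let $\zeta\in(0,1)$ and $n\ge C\zeta^{-6}\log^2(8n)$. There are an integer $b\le C\zeta^{-2}\log(8n)$ and $\theta\in[c\zeta^2n,\,n]$ with the following property. Suppose $s\ge1$, $p_s\in\mathcal N$, and $n\le n_{s-1}\le\dots\le n_{s+b-1}\le2n$. Freeze the process if it leaves $\mathcal N$. Then, given $p_s$,*

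*(i) $\mathbb P\big(\max_{s\le t\le s+b}G_t\ge G_s+z\big)\le 9n\,e^{-\theta z}$ for all $z>0$;*

*(ii) $\mathbb E\big[e^{\theta(G_{s+b}-G_s)};\ p_{s+b}\text{ is in }\mathcal N\text{ and is not }\zeta\text{-settled}\big]\le\frac12$.*

### 3.3 Small Losses Do Not Accumulate

At a settled state, the utility vectors of all surviving outputs lie in a thin slab of $\mathbb R^M$. A loss of welfare between two settled states confines the survivors to a slab in a new direction. The dimension limits how often this can happen.

**Lemma 3 (Few descents).** *Let $\Delta>0$ and $\zeta\le\Delta/(400\sqrt M)$. Suppose $p^0,\dots,p^J$ are $\zeta$-settled, their supports are nonincreasing, and $G(p^{j+1})\ge G(p^j)+\Delta$ for all $j<J$. Then $J<13M$.*

**Theorem 1 (Uniform stability).** *Let $0<\varepsilon\le q_*/12$, $\delta\in(0,1)$, and $T\ge1$. Use a constant sample size*
$$n\ge C\big(\varepsilon^{-7}+\varepsilon^{-3}\log(T/\delta)\big).$$
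*If $s\ge1$ and $G_s\le q_*/12$, then with conditional probability at least $1-\delta$, we have $G_t\le G_s+\varepsilon$ for all $s\le t\le s+T$.*

### 3.4 At Most $M$ Outputs Survive

**Theorem 2 (Collapse of variety).** *Use a constant sample size $n$, and let $T_1=\lceil\exp(n^{0.9})\rceil$. For every instance, the probability that $p_{T_1}$ is supported on at most $M$ points tends to one as $n\to\infty$.*

The time $T_1$ is not optimized. What matters is that it is subexponential, so by Theorem 1 the reduction costs a vanishing amount of welfare.

### 3.5 The Exact Rate of Collapse

For $\gamma>0$, consider the schedule
$$n_t=\max\{n,\ \lceil\gamma^{-1}\log(t+1)\rceil\}.\tag{1}$$
It equals $n$ for the first $\lfloor e^{\gamma n}\rfloor$ rounds and grows logarithmically afterwards.

**Theorem 3 (The $\log T$ law).** *Let $0<\gamma\le c$ and use schedule (1). For every instance there is $t_0$ such that, as $n\to\infty$,*

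*(a) $\mathbb P\big(G_t\le \frac M2\gamma+C\gamma^{3/2}\text{ for all }t\ge t_0\big)\to1$;*

*(b) $\inf_{T\ge t_0}\mathbb P\big(G_T\le\frac{M-1}2\gamma+C\gamma^{3/2}\big)\to1$.*

Taking $T=\lfloor e^{\gamma n}\rfloor$ in (b) gives the upper bound $(1+o(1))(M-1)\log T/(2n)$ at constant sample size. Part (a) covers all generations at once, including rare temporary fluctuations. The constant in (b) is optimal for every choice of weights.

**Theorem 4 (Matching lower bound).** *Fix weights with $M\ge2$, and fix $\eta>0$. For every sufficiently small $\gamma$ there is an instance such that, with constant sample size $n$ and $T=\lfloor e^{\gamma n}\rfloor$,*
$$\mathbb P\Big(G_T\ge(1-\eta)\tfrac{M-1}2\gamma\Big)\to1\qquad(n\to\infty).$$

A small Nash gap protects each preference separately. Let $r_i^*$ be the $p_0$-essential supremum of $r_i$.

**Corollary 5 (Every preference keeps its share).** *Almost surely, whenever $G_t\le\varepsilon$, every $i$ and every $\Delta>0$ satisfy*
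$$p_t\big(r_i>r_i^*-\Delta\big)\ge q_i-\sqrt{2q_i\varepsilon}-e^{-\Delta}.$$

This is a finite-sample counterpart of the leakage bounds of Falahati et al. (2026), without their landscape assumptions.

### 3.6 Logarithmic Growth Is Necessary

**Proposition 6 (Collapse under slower growth).** *Suppose $(n_t)$ is nondecreasing and $n_t\le\log t/(4\log(6M))$ for infinitely many $t$. Then, for every instance, $p_t$ is almost surely a point mass from some time on.*

**Extension to finite-capacity models.** Exponentially long stability is not special to the unconstrained estimator. It also holds for smooth model classes, though without explicit constants or global optimality.

**Proposition 7 (Smooth model classes).** *Let $f_w$, $w\in[0,1]^d$, be densities with respect to a fixed probability measure. Suppose $\log f_w(x)$ is smooth in $w$ on a neighborhood of the cube, and that it and each of its $w$-derivatives are bounded uniformly in $(w,x)$. Start in this class and retrain by maximum likelihood within it. For each $\varepsilon>0$ there is $c'>0$, depending on the class, rewards and weights, such that if all $n_t\ge1/c'$, then*
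$$\mathbb P\big(\Phi(p_t)\ge\Phi(p_s)-\varepsilon\text{ for all }s\le t\le T\big)\ge1-\sum_{t<T}e^{-c'n_t}.$$

## 4. Conclusion

Pluralistic curation counteracts the sampling error that causes model collapse. It replaces linear accumulation of error by logarithmic accumulation, with worst-case constant exactly $(M-1)/2$. It does not replace real data as a source of variety, since only $M$ outputs remain.

The exact law is asymptotic and concerns the unconstrained estimator. The sample size needed to reach the near-optimal region also depends on the instance. We have not determined the rate for pools of fixed size, for infinitely many preferences, or for parametric learners.

## Impact Statement

This work is theoretical. It suggests that audits of synthetic-data pipelines should measure diversity directly, because reward metrics can remain high after diversity is gone.

# Appendix

**Appendix map.** Earlier work is discussed in Appendix A. Appendix B fixes notation and proves all results.

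## A. Related Work

**Finite-Sample Collapse.** Shumailov et al. (2024), Seddik et al. (2024) and Suresh et al. (2024) study the uncurated version of our loop. There, $\mathbb E[1-\sum_xp_t(x)^2]$ is multiplied by $1-1/n_t$ in each round, so avoiding collapse requires $\sum_t1/n_t<\infty$. Xu et al. (2025) obtain superlinear schedules for parametric estimators. Known remedies include real data (Bertrand et al., 2024), accumulation (Gerstgrasser et al., 2024), confidence-based filtering (Fu et al., 2025), and an external verifier in linear regression (Yi et al., 2026). These do not address competing preferences.

**Curated Self-Consuming Models.** The closest work is Falahati et al. (2026), which extends Ferbach et al. (2024) to several rewards. Their bargaining statement uses utilities $\mathbb E_p[r_i]$ on the segment between two fixed distributions. Ours uses $\mathbb E_p[e^{r_i}]$ over all distributions. Zhao et al. (2025) treat noisy raters, and Wei et al. (2026) treat evolving preferences. These works analyze population-level updates.

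**EM and Mixture Likelihoods.** The convergence of $p\mapsto W_pp$ is due to Cover (1984) and Csiszár and Tusnády (1984), and Lemma 1 uses their argument. Lindsay (1983) showed that such objectives have optimizers with at most $M$ atoms. Theorem 2 uses the same Carathéodory step to show that sampling forces this sparsity, even when diffuse optimizers exist. Proposition 7 follows the Lyapunov–Sard method of stochastic approximation (Benaïm, 1999; Fort and Moulines, 2003).

**Population Genetics and Metastability.** Our loop is a Wright–Fisher process with frequency-dependent selection; see Riis (2026) for this view of synthetic text. It is classical that balancing selection can delay fixation (Robertson, 1962). Metastability near an interior attractor is known for a fixed finite set of types (Faure and Schreiber, 2014; Roitershtein et al., 2019). Here the number of types grows with $n$, and no such attractor need exist. The factor $2$ in our rate is the one in Wright's stationary density, and the reversed-flow path in Theorem 4 is a standard device (Freidlin and Wentzell, 1984).

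**Dimension Arguments.** Lemma 3 adapts the determinant bound on the eluder dimension of linear classes (Russo and Van Roy, 2013).

## B. Proofs

### B.1 Notation Table

| Symbol | Description |
|---|---|
| $u(x)$, $Z(p)$ | The vectors $(u_i(x))_i$ and $(Z_i(p))_i$ |
| $\langle y,z\rangle$, $\lVert z\rVert$ | The inner product $\sum_iq_iy_iz_i$ and its norm |
| $1/z$, $\mathbf 1$ | Coordinatewise reciprocal; the all-ones vector |
| $p^+$ | The ideal update $W_pp$ |
| $V(p)$ | The selection variance $p((W_p-1)^2)$ |
| $G_A$ | The minimum of $G$ over distributions on a finite set $A$ |

Note that $\nu(W_p)=\langle1/Z(p),Z(\nu)\rangle$ and $p(W_p)=1$.

### B.2 Conventions and Standard Facts

**Normalization.** The closure of $\{Z(\nu):\nu\ll p_0\}$ is a compact convex subset of $(0,\infty)^M$. Let $Z^*$ maximize $\sum_iq_i\log z_i$ on it. Adding constants to the rewards changes neither the process nor $G$, so we take $Z^*=\mathbf 1$.

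First-order optimality gives $\nu(\sum_iq_iu_i)\le1$ for all $\nu\ll p_0$. After deleting a $p_0$-null set, which is never sampled, we have $\sum_iq_iu_i\le1$ and $r_i\le r_i^*$ everywhere. Hence $u_i\le1/q_i$, and
$$G(p)=-\sum_iq_i\log Z_i(p)\ \ge\ \sum_iq_i\big(Z_i(p)-1-\log Z_i(p)\big).\tag{B.1}$$
On $\mathcal N$ it follows that $Z_i\in[\frac12,2]$, $W_p\le2$, and $\|Z(p)-\mathbf 1\|\le C\sqrt{G(p)}$. For $p,p'\in\mathcal N$ we also have $\sup|W_p-W_{p'}|\le C\|Z(p)-Z(p')\|$.

**Smoothing and freezing.** From Lemma B.1 through the proof of Theorem 4, we replace $\log$ in (B.1) by its tangent line below $\frac12$. This changes neither $\mathcal N$ nor the values of $G$ on $\mathcal N$. It makes $G$ a convex, Lipschitz function of $Z$ with a $4$-Lipschitz gradient, and the gradient is $-1/Z$ on $\mathcal N$. In particular,
$$G(\nu)\ge G(p)-\nu(W_p-1)\qquad(p\in\mathcal N).\tag{B.2}$$
Once started in $\mathcal N$, the process is frozen if it leaves. On the events we construct, it never leaves.

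**The EM inequality.** Jensen's inequality under each law $u_ip/Z_i(p)$ gives
$$\Phi(\nu)-\Phi(p)\ge p^+\big(\log\tfrac{d\nu}{dp}\big).\tag{B.3}$$
Take $\nu=p^+$, and use $y\log y-y+1\ge(y-1)^2/(2B)$ on $[0,B]$, for $B\ge1$. If $W_p\le B$ on the support of $p$, this gives
$$G(p)-G(p^+)\ge V(p)/(2B).\tag{B.4}$$

**Other tools.** We use the identity
$$\frac1y=\frac1z-\frac{y-z}{z^2}+\frac{(y-z)^2}{z^2y},\tag{B.5}$$
the inequalities of Hoeffding, Pinsker and Ville, and the variational bound
$$\mathrm{KL}(\nu\|\mu)\ge\nu(\phi)-\log\mu(e^\phi).\tag{B.6}$$
We also use the method of types (Cover and Thomas, 2006, Chapter 11). On at most $M$ points, there are at most $(n+1)^M$ empirical distributions $\nu$ of $n$ samples. Under sampling from $\mu$, each has probability between $(n+1)^{-M}e^{-n\mathrm{KL}(\nu\|\mu)}$ and $e^{-n\mathrm{KL}(\nu\|\mu)}$.

### B.3 Proofs

**Proof of Lemma 1.** Let $\bar p_0=p_0$ and $\bar p_{t+1}=\bar p_t^+$. By (B.3), $\Phi(\bar p_t)$ is nondecreasing.

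Fix $\nu\ll p_0$ with bounded density. The ratio $W_p/W_\nu$ is an average of the numbers $Z_i(\nu)/Z_i(p)$, with weights $q_iu_i/(Z_i(\nu)W_\nu)$. These weights have $\nu^+$-means $q_i$. Jensen's inequality and $\nu^+(\log W_\nu)\ge0$ give $\nu^+(\log W_p)\ge\Phi(\nu)-\Phi(p)$. Summing along the trajectory,
$$t\,\big(\Phi(\nu)-\Phi(\bar p_t)\big)\le\nu^+\big(\log\tfrac{d\bar p_t}{dp_0}\big)\le\mathrm{KL}(\nu^+\|p_0)<\infty .$$
Bounded densities approach the supremum in Definition 1, so $G(\bar p_{t_0})<\varepsilon$ for some $t_0\ge1$.

Because the rewards are bounded, (B.5) gives $\sup_{p,x}|H_p(x)-W_p(x)|=O(1/K)$, with a constant depending on the instance. For bounded measurable $f$, Chebyshev's inequality then gives
$$p_{t+1}(f)=\sum_iq_i\,p_t(u_if)/p_t(u_i)+o_{\mathbb P}(1).$$
By induction, $p_t(f)\to\bar p_t(f)$ in probability for each $t\le t_0$ and each such $f$. Apply this with $f=u_i$. ∎

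**Lemma B.1 (One round).** *Let $p\in\mathcal N$, $K\ge\sqrt n$, and $\mu=H_pp$.*

*(a) $\sup|H_p-W_p|\le C/\sqrt n$.*

*(b) There is a constant $C_1\ge1$ such that, if $p'$ is the empirical distribution of at least $n$ independent samples from $\mu$ and $0<\lambda\le1/C_1$, then*
$$\mathbb E\exp\Big(\lambda n\big[G(p')-G(p)+c\|Z(p')-Z(p)\|^2\big]\Big)\le e^{C_1\lambda}.$$

*(c) Every $p'$ satisfies $G(p')-G(p)+cV(p)\le C\,\mathrm{KL}(p'\|\mu)+C/n$.*

*Proof.* (a) Fix $i$ and $x$. Let $y=(u_i(x)+\sum_{j=2}^Ku_i(X_j))/K$ and $z=Z_i(p)$. The $i$-th term of $H_p(x)$ is $q_i\mathbb E[u_i(x)/y]$. We have $|\mathbb Ey-z|\le C/K$, $\mathbb E(y-z)^2\le C/K$, and $\mathbb E(y-z)^4\le C/K^2$.

Apply (B.5). On $\{y\ge\frac14\}$, its last term contributes at most $C/K$. The complementary event has probability at most $C/K^2$, and there we use $u_i(x)/y\le K$. So the total error is at most $C/K$.

(b), (c) Write $g=W_p-1$, $V=V(p)$, $\xi^+=Z(p')-Z(p^+)$, and $\xi=Z(p')-Z(\mu)$. By (B.4), $G(p^+)\le G(p)-V/4$. By Cauchy–Schwarz, $\|Z(p^+)-Z(p)\|\le C\sqrt V$. Expand $G$ at $Z(p^+)$ and compare its gradient there with its gradient at $Z(p)$:
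$$G(p')\le G(p^+)-(p'-p^+)(g)+C\sqrt V\,\|\xi^+\|+2\|\xi^+\|^2 .$$
By (a), $|(\mu-p^+)(g)|\le C\sqrt{V/n}$ and $\|\xi^+-\xi\|\le C/\sqrt n$. Also, $\|Z(p')-Z(p)\|^2\le CV+2\|\xi^+\|^2$. The AM–GM inequality yields
$$G(p')-G(p)+\tfrac18V+c\|Z(p')-Z(p)\|^2\le-(p'-\mu)(g)+C\|\xi\|^2+C/n.\tag{B.7}$$
Since $|g|\le1$ and $\mu(g^2)\le CV$,
$$\log\mu\big(e^{-y(g-\mu(g))}\big)\le Cy^2V\qquad(0\le y\le1).\tag{B.8}$$

For (b), inequality (B.8) gives $\mathbb Ee^{-2\lambda n(p'-\mu)(g)}\le e^{C\lambda^2nV}$. Each coordinate of $\xi$ is sub-Gaussian with variance proxy $C/n$, so $\mathbb Ee^{yn\|\xi\|^2}\le e^{Cy}$ for $0\le y\le c$. Apply Cauchy–Schwarz to (B.7). For small $\lambda$, the term $\lambda nV/8$ absorbs $C\lambda^2nV$.

For (c), inequalities (B.6) and (B.8) give $-(p'-\mu)(g)\le C\,\mathrm{KL}(p'\|\mu)+V/16$. Pinsker's inequality gives $\|\xi\|^2\le C\,\mathrm{KL}(p'\|\mu)$. Substitute both into (B.7). ∎

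**Proof of Lemma 2.** Set
$$\alpha=\frac\zeta3,\qquad\lambda=\frac{\alpha^2}{44C_1},\qquad\theta=\lambda n,\qquad b=\lceil44\alpha^{-2}\log(8n)\rceil.$$
Then $\beta:=e^{C_1\lambda b}=e^{\alpha^2b/44}$ lies in $[8n,9n]$.

Let $Q_t=\sum_{j=s}^{t-1}\|Z(p_{j+1})-Z(p_j)\|^2$. By Lemma B.1(b),
$$\exp\big(\theta(G_t-G_s+cQ_t)-C_1\lambda(t-s)\big)$$
is a supermartingale, and the same holds with $\theta$ and $\lambda$ doubled. Ville's inequality gives (i). With $Y=G_{s+b}-G_s$, we also get
$$\mathbb Ee^{\theta(Y+cQ_{s+b})}\le\beta,\qquad\mathbb Ee^{2\theta Y}\le\beta^2.\tag{B.9}$$

Let $E_t$ be the event that $p_j\in\mathcal N$ and $\|Z(p_j)-Z(p_s)\|\le\rho$ for all $s\le j\le t$. By Lemma B.1(a), we can choose $\rho=c\alpha$ so that $\sup|H_{p_t}-W_{p_s}|\le\alpha$ on $E_t$.

*Case 1: the utilities move.* If $p_{s+b}\in\mathcal N$ and $E_{s+b}$ fails, then $Q_{s+b}\ge\rho^2/b$. By (B.9) and the lower bound on $n$, this event contributes at most $\beta e^{-c\theta\rho^2/b}\le\frac14$ to the expectation in (ii).

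*Case 2: the utilities do not move.* Let $U^-=\{W_{p_s}<1-2\alpha\}$ and $U^+=\{W_{p_s}>1+2\alpha\}$. If $E_{s+b}$ holds and $p_{s+b}(U^-\cup U^+)=0$, then $p_{s+b}$ is $\zeta$-settled. We bound the probability that either set survives.

On $E_t$, the expected mass of $U^-$ shrinks by the factor $1-\alpha$ or better. A positive mass is at least $1/(2n)$. Hence
$$\mathbb P\big(E_{s+b},\ p_{s+b}(U^-)>0\big)\le2n(1-\alpha)^b\le2n\beta^{-4}.$$

For $U^+$, let $N_t=n_{t-1}p_t(U^+)$ and $a=4/\alpha$. On $E_t\cap\{N_t\ge1\}$, the count $N_{t+1}$ is conditionally binomial with mean $m\ge(1+\alpha)N_t$. Apply (B.5) with $y=N_{t+1}+a\ge a$ and $z=m+a$. Conditionally on the past,
$$\mathbb E\frac1{N_{t+1}+a}\le\frac1z\Big(1+\frac m{az}\Big)\le\frac1{z-m/a}\le\frac1{a+(1+\alpha/2)N_t}\le\frac{e^{-\alpha^2/11}}{N_t+a}.$$
Zero is absorbing for $N_t$, and $N_{s+b}\le2n$. Iterating gives
$$\mathbb P\big(E_{s+b},\ N_{s+b}\ge1\big)\le\frac{2n+a}{1+a}\,e^{-\alpha^2b/11}\le2n\beta^{-4}.$$

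By Cauchy–Schwarz and (B.9), Case 2 contributes at most $\beta\sqrt{4n\beta^{-4}}\le\frac14$. ∎

**Recurrence of settled states.** We record one consequence. Let $n$ be large, let $p_s\in\mathcal N$, and suppose the sample sizes in rounds $s-1,\dots,s+n^2$ are nondecreasing and lie in $[n,2n]$.

> **(R)** Except with probability $\exp(-n^{3/2})$, the process leaves $\mathcal N$ or visits an $n^{-1/7}$-settled state during $(s,s+n^2]$.

To see this, iterate Lemma 2(ii) with $\zeta=n^{-1/7}$ over $j=\lfloor n^2/b\rfloor\ge n^{1.6}$ blocks. Since $0\le G\le1$ on $\mathcal N$, the failure probability is at most $2^{-j}e^\theta\le 2^{-j}e^n$.

**Proof of Lemma 3.** It suffices to rule out $J=13M$. Write $Z^j=Z(p^j)$, $d_j=Z^{j+1}-Z^j$, and $a_j=1/Z^j-1/Z^{j+1}$.

For $l\ge j$, the nested supports give $|\langle1/Z^j,Z^l\rangle-1|=|p^l(W_{p^j}-1)|\le\zeta$. Hence $|\langle a_j,d_l\rangle|\le4\zeta$ for $l>j$. Smoothness gives
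$$\Delta\le-\langle1/Z^j,d_j\rangle+2\|d_j\|^2\le\zeta+2\|d_j\|^2,$$
so $\|d_j\|^2\ge\Delta/4$.

Put $e_j=d_j/\|d_j\|$ and $\hat a_j=a_j/\|d_j\|$. Coordinatewise, $a_j=d_j/(Z^jZ^{j+1})$, with denominators in $[\frac14,4]$. Therefore
$$\|\hat a_j\|\le4,\qquad\langle\hat a_j,e_j\rangle\ge\tfrac14,\qquad|\langle\hat a_j,e_l\rangle|\le16\zeta/\Delta\quad(l>j).$$

Define the operators $\Sigma_j=I/512+\sum_{l=j}^{J-1}\langle e_l,\cdot\rangle e_l$. Then
$$\langle\hat a_j,\Sigma_{j+1}\hat a_j\rangle\le\tfrac1{32}+256J\zeta^2/\Delta^2\le\tfrac1{16}.$$
Cauchy–Schwarz gives $\langle e_j,\Sigma_{j+1}^{-1}e_j\rangle\ge1$, and so $\det\Sigma_j\ge2\det\Sigma_{j+1}$. Bounding the determinant by the trace,
$$2^{13M}\,512^{-M}\le\det\Sigma_0\le(1/512+13)^M.$$
This says $8192\le6657$, a contradiction. ∎

**Proof of Theorem 1.** Let $\Delta=\varepsilon/(27M)$ and $\zeta=\Delta/(400\sqrt M)$. Lemma 2 applies because $n\ge C\varepsilon^{-7}$. Let $s_j=s+jb$. For each $j$ with $s_j<s+T$, exclude two events:

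1. The gap exceeds $G_{s_j}+\Delta/2$ during $[s_j,s_{j+1}]$.
2. For some $l>j$, the states $p_{s_{j+1}},\dots,p_{s_l}$ all lie in $\mathcal N$, none is $\zeta$-settled, and $G_{s_l}\ge G_{s_j}+\Delta/2$.

The first has probability at most $9ne^{-\theta\Delta/2}$, by Lemma 2(i). The second has probability at most $e^{-\theta\Delta/2}$, by Lemma 2(ii) and Ville's inequality. The total is at most $10nTe^{-c\varepsilon^3n}\le\delta$.

Call $s$, and each $s_j$ at which the state is $\zeta$-settled, a *checkpoint*. Outside the excluded events, $G_t\le G_\sigma+\Delta$, where $\sigma$ is the last checkpoint strictly before $t$.

Let $\sigma_0$ be the first checkpoint after $s$. Let $\sigma_{j+1}$ be the first checkpoint after $\sigma_j$ whose gap is at least $G_{\sigma_j}+\Delta$. A time that does not exist within the horizon is taken to be infinite. Up to the horizon, $G_t\le G_s+\Delta$ on $[s,\sigma_0]$, and $G_t\le G_{\sigma_j}+2\Delta$ on $(\sigma_j,\sigma_{j+1}]$.

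By Lemma 3, $\sigma_{13M}$ is infinite. Hence $G_t\le G_s+(26M+1)\Delta\le G_s+\varepsilon$ throughout. In particular, the process never leaves $\mathcal N$. ∎

**Proof of Theorem 2.** Let $\zeta=n^{-1/7}$ and $m=\lceil2\zeta^{-1}\log n\rceil$. By Lemma 1, Theorem 1 and (R), with probability tending to one, $G_t\le q_*/8$ on $[t_0,T_1]$ and a $\zeta$-settled state occurs in every $n^2$ rounds of that interval. This leaves room for $T_1/n^3$ disjoint attempts, each lasting $m$ rounds and starting at such a state. It suffices to show that, from any such state $p$, the support shrinks to $M$ points within $m$ rounds with probability at least $\exp(-Cn^{6/7}\log n)$.

*A sparse target.* By Carathéodory's theorem for cones, $Z(p)=\sum_xa_xu(x)$, with $a_x\ge0$ and the sum taken over at most $M$ points of the support. Pairing with $1/Z(p)$ gives $\sum_xa_xW_p(x)=1$, so $\sum_xa_x=1+O(\zeta)$. Discard the weights below $\zeta$ and normalize. This gives a distribution $\nu$ on a set $A$ with
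$$|A|\le M,\qquad\nu(x)\ge\zeta/2\ \text{ on }A,\qquad\|Z(\nu)-Z(p)\|\le C\zeta .$$

*A steered process.* Start at $\pi_0=p$, and let $\pi_{j+1}$ be the empirical distribution of $n$ samples from $(1-\zeta)\pi_j+\zeta\nu$. Then $\mathbb E\pi_m(A^c)\le n^{-2}$, so $\pi_m(A^c)=0$ with probability at least $1-1/n$.

Call a round *typical* if the sampling errors in $Z$ and in the mass of each $x\in A$ are at most $\zeta^2/4$. By Hoeffding's inequality, all $m$ rounds are typical except with probability $Cme^{-cn\zeta^4}\to0$. While the rounds are typical, induction gives
$$\|Z(\pi_j)-Z(p)\|\le C\zeta,\qquad\pi_j(x)\ge\tfrac12\big(1-(1-\zeta)^j\big)\nu(x)\quad(x\in A).$$
In particular, $\pi_j\in\mathcal N$, and $|H_{\pi_j}-1|\le C\zeta$ on the support of $p$.

*The cost of steering.* For $j\ge1$, bounding KL by $\chi^2$ gives
$$\mathrm{KL}\big((1-\zeta)\pi_j+\zeta\nu\,\big\|\,H_{\pi_j}\pi_j\big)\le C\zeta^2\Big(1+\max_A\frac\nu{\pi_j}\Big)\le C\zeta^2+\frac{C\zeta}j .$$
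For $j=0$, convexity and $p(x)\ge1/n$ give the bound $C\zeta+\zeta\log(2n)$.

Let $\mathbb Q$ be the law of the process that is steered until its first atypical round and follows the true dynamics afterwards. The chain rule gives $\mathrm{KL}(\mathbb Q\|\mathbb P)\le Cn\zeta\log n$ for these $m$ rounds. The event $E=\{\pi_m(A^c)=0\}$ has $\mathbb Q(E)\ge\frac12$. Data processing gives $\mathbb Q(E)\log(1/\mathbb P(E))\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\log2$, which is the required bound. ∎

The exact constant comes from correcting the gap by a quarter of the selection variance.

**Lemma B.2 (Sharp one-round inequality).** *There is a constant $C_2$ such that the following holds for $0<\omega\le c$ and*
$$\Psi=(1+C_2\omega)\,G-\tfrac14V .$$
*Let $n\ge C/\omega^2$ and $K\ge\sqrt n$. Let $p'\ll p$ be finitely supported members of $\mathcal N$. Suppose $\|Z(p')-Z(p)\|\le\omega$, and $|W_p-1|,|W_{p'}-1|\le\omega$ on the support of $p$. Then, with $\kappa=\mathrm{KL}(p'\|H_pp)$,*
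$$\Psi(p')-\Psi(p)\le\big(\tfrac12+C\omega\big)\kappa-\omega V(p)+\frac C{\omega n}.$$

*Proof.* Write $\mu=H_pp$, $g=W_p-1$, $g'=W_{p'}-1$, $V=V(p)$, $V'=V(p')$, and $R=\kappa+V+1/n$.

Let $d_H(p,p')^2=\sum_x(\sqrt{p(x)}-\sqrt{p'(x)})^2$. We have $d_H(p,\mu)^2\le p((H_p-1)^2)\le CR$ and $d_H(\mu,p')^2\le\kappa$, so $d_H(p,p')^2\le CR$. It follows that $\|Z(p')-Z(p)\|^2\le CR$, and then that $p(g'^2)\le CR$. The triangle inequality in $\ell^2$ gives $|\sqrt{p(g'^2)}-\sqrt{V'}|\le\omega\,d_H(p,p')$. Hence
$$|p(g'^2)-V'|\le C\omega R.\tag{B.10}$$

Apply (B.6) with $\phi=-(g+g')$. On the support of $p$, we have $|\phi|\le2\omega$ and $H_p\le1+2\omega$. Also $p(\phi^2)\le CR$. Using Lemma B.1(a),
$$\begin{aligned}\kappa&\ge(p'-\mu)(\phi)-\mu(e^\phi-1-\phi)\\&\ge(p'-p)(\phi)-p(g\phi)-\tfrac12p(\phi^2)-C\omega R-C\sqrt{R/n}.\end{aligned}$$
Put $y_i=\log(Z_i(p)/Z_i(p'))$. Since $p(g)=p'(g')=0$,
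$$(p'-p)(\phi)=p(g')-p'(g)=2\sum_iq_i\sinh y_i\ \ge\ 2\big(G(p')-G(p)\big)-C\omega R .$$
Expanding the square gives $-p(g\phi)-\frac12p(\phi^2)=\frac12\big(V-p(g'^2)\big)$. Together with (B.10) and $\sqrt{R/n}\le\omega R+1/(\omega n)$, this yields
$$G(p')-G(p)-\tfrac14(V'-V)\le\tfrac12\kappa+C\omega(\kappa+V)+\frac C{\omega n}.$$
Add $C_2\omega$ times the inequality of Lemma B.1(c), with $C_2$ large enough that the coefficient of $V$ on the right is at most $-\omega$. ∎

**Proof of Theorem 3.** Let $\omega=C_3\sqrt\gamma$, where $C_3$ is chosen in Step 3. We take $\gamma$ small enough that $\omega\le\frac13$ and that the coefficient $\frac12+C\omega$ in Lemma B.2 is at most one. Here "settled" means $n^{-1/7}$-settled. All $o(1)$ terms refer to $n\to\infty$ and are uniform in time.

*Step 1: reduction to $M$ outputs.* The schedule is constant well beyond $T_1$. Let $\sigma_0$ be the first settled time after $T_1$. By Lemma 1, Theorems 1 and 2, and (R), the following hold with probability tending to one:

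- $\sigma_0\le T_1+n^2$;
- $G_t\le\gamma^{3/2}$ on $[t_0,\sigma_0]$;
- $p_{\sigma_0}$ has at most $M$ atoms.

We condition on such a history.

*Step 2: the noise in each window.* For $t\ge\sigma_0$, let $\kappa_t=\mathrm{KL}(p_{t+1}\|H_{p_t}p_t)$, set to zero after freezing. Let
$$\kappa_t^*=\kappa_t\,\mathbb 1\{\kappa_t\ge\omega n_t^{-3/4}/2\}.$$
By the method of types, conditionally on the past,
$$\mathbb Ee^{(1-\omega)n_t\kappa_t^*}\le1+(n_t+1)^Me^{-\omega^2n_t^{1/4}/2}\le1+n_t^{-3}.\tag{B.11}$$
So the sum of $\kappa_t^*$ over the window $s\le t<s+n_s^2$ exceeds $(1+3\omega)\gamma$ with probability at most
$$2e^{-(1+\omega)\gamma n_s}\le2e^{-\omega\gamma n/2}(s+1)^{-1-\omega/2}.$$
These probabilities sum to $o(1)$. So do the failure probabilities in (R), applied at each time $s$ with $n_{s-1}$ in place of $n$. We may therefore assume that, for every $s\ge\sigma_0$,
$$\sum_{s\le t<s+n_s^2}\kappa_t^*\le(1+3\omega)\gamma,\tag{B.12}$$
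and that $(s,s+n_s^2]$ contains a settled time unless the process has left $\mathcal N$ by its end.

*Step 3: the loss in one window.* Let $\tau$ be the first time after $\sigma_0$ with $G_\tau>M\gamma$. For $\sigma_0\le t<\tau$ we have $\kappa_t\le2\gamma$, so $G_{t+1}\le C\gamma$ by Lemma B.1(c). Thus, up to and including $\tau$, the process stays in $\mathcal N$ and $\|Z(p_t)-\mathbf 1\|\le C\sqrt\gamma$. Comparison with the settled state $p_{\sigma_0}$ gives $|W_{p_t}-1|\le C\sqrt\gamma$ on the support of $p_{\sigma_0}$. These constants do not depend on $C_3$. Choose $C_3$ so that Lemma B.2 applies to every round $t\in[\sigma_0,\tau)$.

Fix $s\geq\sigma_0$ and let $h=n_s^{-1/4}$. Suppose a visited state $p$ has $V(p)\le h^3$, and let $A=\{x:p(x)\ge h\}$. Then $|W_p-1|\le h$ on $A$, so $G_A\ge G(p)-h$ by (B.2). Conditioning $p$ on $A$ shows that $G_A\le G(p)+Ch$. Hence $\Psi(p)$ is within $Ch$ of one of the at most $2^M$ numbers $(1+C_2\omega)G_A$, where $A$ ranges over nonempty subsets of the support of $p_{\sigma_0}$.

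Let $\mathcal B$ be the union of the intervals of radius $(C+1)h$ around these numbers, and let $\Lambda(y)=\int_0^y\mathbb 1_{\mathcal B^c}$. This function is nondecreasing and $1$-Lipschitz. For $t<\tau$ in the window starting at $s$, we claim that
$$\Lambda(\Psi(p_{t+1}))-\Lambda(\Psi(p_t))\le\big(\tfrac12+C\omega\big)\kappa_t^*.$$

If $V(p_t)>h^3$, Lemma B.2 bounds the increment of $\Psi$ by $(\frac12+C\omega)\kappa_t-\omega h^3/2$. If $V(p_t)\le h^3$, then $\Lambda$ is constant on $[\Psi(p_t),\Psi(p_t)+h]$, so the first $h$ of the increment is not counted. In both cases the left side is at most the positive part of $(\frac12+C\omega)\kappa_t-\omega h^3/2$. This vanishes when $\kappa_t^*=0$, which proves the claim.

The set $\mathcal B$ has length at most $C2^Mh=o(1)$. Summing the claim gives
$$\Psi(p_t)-\Psi(p_s)\le\big(\tfrac12+C\omega\big)\sum_{j=s}^{t-1}\kappa_j^*+o(1),\qquad s\le t\le\min(\tau,s+n_s^2).\tag{B.13}$$

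*Step 4: from $\Psi$ to $G$.* Let $\sigma$ be a settled time with support $S$. By (B.2), $G_\sigma\le G_S+o(1)$. Suppose $\sigma\le t\le\tau$ and $\Psi(p_t)-\Psi(p_\sigma)\le D$. Since $G_t\ge G_S$,
$$G_t-G_S\le D+\tfrac14V(p_t)+o(1).$$
If $t$ is settled, then $V(p_t)=o(1)$. In general, (B.4) and $G(p_t^+)\ge G_S$ give $V(p_t)\le2(1+\omega)(G_t-G_S)$. Therefore
$$G_t-G_S\le\begin{cases}D+o(1)&\text{if }t\text{ is settled},\\ 2D/(1-\omega)+o(1)&\text{always}.\end{cases}\tag{B.14}$$

*Step 5: counting extinctions.* By (B.12) and (B.13), we may take $D=\gamma/2+C\gamma^{3/2}$ from any settled time up to the next one, or up to $\tau$ if that comes first.

Between consecutive settled times, $G_S$ is unchanged if the support is unchanged. Otherwise it rises by at most $D+o(1)$, by the first line of (B.14). So at a settled time with $k$ atoms,
$$G_S\le\gamma^{3/2}+(M-k)D+o(1).\tag{B.15}$$
If $k=1$, the process is constant from then on. If $k\ge2$, the second line of (B.14) bounds the gap until the next settled time by
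$$\gamma^{3/2}+(M-2)D+\frac{2D}{1-\omega}+o(1).$$
In both cases $G_t\le M\gamma/2+C\gamma^{3/2}\le M\gamma$ for all $\sigma_0\le t\le\tau$. Hence $\tau=\infty$, which proves (a).

For (b), fix $T$. Step 1 covers $T\le\sigma_0$. Otherwise let $s=\max(\sigma_0,T-n_T^2)$. The last settled time $\sigma\le T$ lies in $[s,T]$. On this single interval $n_t\ge n_T/2$, so (B.11) gives $\sum_{s\le t<T}\kappa_t^*\le\gamma^{3/2}$ with probability $1-o(1)$, uniformly in $T$. Then (B.13) and (B.14) give $G_T\le G_S+C\gamma^{3/2}$, where $S$ is the support at time $\sigma$. Now apply (B.15) with $k\ge1$. ∎

**Proof of Theorem 4.** *The instance.* Let $e_1,\dots,e_{M-1}$ be orthonormal and orthogonal to $\mathbf 1$. For small $v>0$, take $\mathcal X=\{0,\dots,M-1\}$ and
$$u(0)=\mathbf 1-v^2\sum_je_j,\qquad u(j)=u(0)+ve_j,\qquad p_0(j)=v\quad(j\ge1).$$
Then $Z(p)=\mathbf 1+v\sum_{j\ge1}(p(j)-v)e_j$. Since $\langle\mathbf 1,u(x)\rangle=1$ for all $x$, the initial model is optimal, and
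$$G(p)=\tfrac12\|Z(p)-\mathbf 1\|^2+O\big(\|Z(p)-\mathbf 1\|^3\big).\tag{B.16}$$
Thus $G(\delta_0)=\frac{M-1}2v^4+O(v^6)$, while $G(p)\ge cv^2$ whenever $p(0)=0$.

If $p(j)=O(v)$ for all $j\ge1$, then $W_p(j)-W_p(0)=v\langle1/Z(p),e_j\rangle=v^2(v-p(j))+O(v^5)$. With $p(W_p)=1$, this gives
$$W_p(0)=1+O(v^4),\qquad W_p(j)=1+v^2(v-p(j))+O(v^4).\tag{B.17}$$

For $S\ni0$, strict convexity gives a unique minimizer $p_S$ of $G$ among distributions on $S$. Use (B.16) to compare it with the distribution that gives mass $v$ to each $j\in S\setminus\{0\}$. This shows that $p_S(j)=v+O(v^2)$ for those $j$. By (B.2), $n^{-1/7}$-settled states with support $S$ converge to $p_S$ as $n\to\infty$.

*The cost of one extinction.* Fix a small $\iota>0$ and $j\in S\setminus\{0\}$. Define a continuous decreasing function $\varphi:[0,L]\to[0,1]$ in three pieces:

1. On the first unit of time, $\varphi(s)=1-\iota s$.
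2. Next, $\varphi$ solves $\dot\varphi=-\varphi(1-\varphi)$ until it reaches $\iota$.
3. On the last unit of time, $\varphi(s)=\iota(L-s)^2$.

Extend $\varphi$ by zero. Consider the path from $p_S$, of $\lceil L/v^3\rceil$ steps, on which output $j$ has mass $y_t=p_S(j)\varphi(v^3t)$. Output $0$ takes the released mass, and the other masses stay fixed.

The cost of a step $p\to p'$ is
$$\mathrm{KL}(p'\|p^+)=\sum_xp^+(x)\,\Upsilon\big(p'(x)/p^+(x)\big),\qquad\Upsilon(y)=y\log y-y+1.$$
Here $\Upsilon(y)\le(y-1)^2$, and $\Upsilon(y)\sim(y-1)^2/2$ as $y\to1$. By (B.17), the outputs other than $j$ contribute $O(v^8)$ per step, hence $o(v^4)$ in total.

On the first two pieces, the ratio at $j$ is $1+v^3\big(\dot\varphi/\varphi-(1-\varphi)\big)+O(v^4)$, apart from two junction steps of cost $O(v^7)$. These pieces therefore contribute
$$v^4\int\frac{(\dot\varphi-\varphi(1-\varphi))^2}{2\varphi}\,ds+o(v^4).$$
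The integral is $O(\iota^2)$ on the first piece. On the second it is at most $\int_0^12(1-\varphi)\,d\varphi=1$.

On the third piece, $(y_t-y_{t+1})^2/y_t\le4p_S(j)\iota v^6$ and $y_t(W_p(j)-1)^2\le C\iota v^7$. So each step costs at most $C\iota v^7$ at $j$, for a total of at most $C\iota v^4$.

For small $v$, the whole path thus costs at most $(1+C_4\iota)v^4$, for a constant $C_4$.

*Conclusion.* The path has a fixed number of steps as $n\to\infty$. Round its states to multiples of $1/n$, keeping their supports. Apply the method of types, Lemma B.1(a), and continuity of the cost. From any $n^{-1/7}$-settled state with support $S$, output $j$ is lost along this path with probability at least $\exp\big(-n[(1+C_4\iota)v^4+o(1)]\big)$.

Choose $v^4=\gamma/(1+2C_4\iota)$. By Theorem 3(a), with probability tending to one the gap stays $O(v^4)$, so output $0$ survives. Split $[t_0,T]$ into $M-1$ equal parts. By (R), each part allows at least $T/n^3$ disjoint attempts from settled states. The product of this number and the success probability tends to infinity. So, with probability tending to one, each part removes an output unless only output $0$ remains.

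Hence $p_T=\delta_0$, and $G_T=\frac{M-1}2v^4+O(v^6)$. Take $\iota$ small, and then $\gamma$ small, in terms of $\eta$. ∎

**Proof of Corollary 5.** For $z\le1$, we have $z-1-\log z\ge(1-z)^2/2$. So (B.1) gives $Z_i(p_t)\ge1-\sqrt{2\varepsilon/q_i}$. If $a$ is the mass in question, then
$$Z_i(p_t)\le e^{r_i^*}(a+e^{-\Delta})\le(a+e^{-\Delta})/q_i.$$
Combine the two bounds. ∎

**Proof of Proposition 6.** Suppose the current model is an empirical distribution of size $n$, and that the next rounds also have size $n$. Choose $i$ with $q_i\ge1/M$, and let $x$ maximize $r_i$ on the current support. From then on, $H_{p_t}(x)\ge1/M$.

Let $N_j=\min(2^j,n)$. If $x$ has at least $N_{j-1}$ copies, it has at least $N_j$ copies in the next round with probability at least
$$\binom n{N_j}\Big(\frac{N_{j-1}}{Mn}\Big)^{N_j}\Big(1-\frac{N_{j-1}}{Mn}\Big)^{n-N_j}\ge(2eM)^{-N_j}.$$
The numbers $N_j$ for $1\le j\le\lceil\log_2n\rceil$ sum to at most $3n$. So the model becomes a point mass within $n$ rounds with probability at least $(6M)^{-3n}$.

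Now take a large $T$ with $n_T\le\log T/(4\log(6M))$. Cut the first $T$ rounds into stretches of $n_T+1$ rounds. All but at most $n_T$ stretches have constant sample size. Each of those ends in a point mass with conditional probability at least $T^{-3/4}$. There are at least of order $T/\log T$ of them, so the probability of no collapse by time $T$ tends to zero along these $T$. ∎

**Proof of Proposition 7.** Let $F(w)=\Phi(f_w)$, and let
$$\Gamma(w)=\max_{w'}\,f_w^+\big(\log(f_{w'}/f_w)\big).$$
Then $F$ is smooth, $\Gamma$ is continuous and nonnegative, and $\nabla F(w)=f_w^+(\nabla\log f_w)$.

If $\Gamma(w)=0$, then $w'=w$ attains the maximum. So $w$ is a critical point of $F$ restricted to the open face of the cube that contains it. Sard's theorem, applied to each face, shows that the compact set $F(\{\Gamma=0\})$ has measure zero.

Choose finitely many levels $a$ outside this set, so that every value of $F$ has a level at most $\varepsilon$ below it. By compactness there is $\eta>0$ such that $\Gamma(w)\ge\eta$ whenever $F(w)\in[a,a+\eta]$ for some level $a$.

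The functions $\log f_{w'}$ are uniformly bounded and uniformly Lipschitz in $w'$. Use a finite net, Hoeffding's inequality, and $\sup|H_p-W_p|=O(1/K_t)$. Except with probability $e^{-c'n_t}$, the average log-likelihood in round $t$ is within $\eta/2$ of $f_{w_t}^+(\log f_{w'})$, uniformly in $w'$. On that event, (B.3) gives
$$F(w_{t+1})\ge F(w_t)+\Gamma(w_t)-\eta .$$
If $F(w_t)\in[a,a+\eta]$, then $F$ does not decrease. If $F(w_t)>a+\eta$, then $F(w_{t+1})>a$. So no level is ever crossed downward, and the claim follows. ∎
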